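# Low rank matrix recovery from orthonormal basis measurements at the Gaussian rate

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the recovery of a fixed hermitian $n\times n$ matrix of rank at most $r$ from its exact diagonal entries in $L$ independent random orthonormal bases. If the bases are generated by a unitary 4-design and $r/n$ is small enough in terms of $\varepsilon$, we prove that nuclear norm minimization succeeds with probability at least $1-\varepsilon$ once $L\ge(6+\varepsilon)r+\log^{\kappa(\varepsilon)}n$. For ranks that are superpolylogarithmic and $o(n)$, this matches the rate of Gaussian measurements, including its constant. Without any restriction on the rank, $O(r+r^{3/4}\log n)$ such bases suffice for any fixed success probability. The design order four cannot be lowered in either statement. The proofs rest on a golfing scheme that reuses its samples.

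**Index Terms**—Low rank matrix recovery, unitary designs, golfing scheme, quantum state tomography

## I. INTRODUCTION

### A. Low rank matrix recovery

Let $H^n$ be the real vector space of hermitian $n\times n$ matrices. Given data $y_i=\operatorname{tr}(A_iX)$, $1\le i\le m$, about a matrix $X\in H^n$ of rank $r$, the standard reconstruction method is

$$\min_{Z\in H^n}\|Z\|_*\quad\text{subject to}\quad\operatorname{tr}(A_iZ)=y_i,\quad i=1,\dots,m.\tag{1}$$

We say that (1) *recovers* $X$ if $X$ is its unique minimizer. Independent Gaussian measurement matrices provide the benchmark. For $r=o(n)$, their phase transition lies at $m=(6+o(1))rn$. This is computed in [3], [4] for real matrices, and the hermitian computation is the same. Guarantees for structured measurements, such as [2], typically lose logarithmic factors.

### B. Designs and correlated measurements

Spherical designs were introduced to this problem in [5]. For projectors onto *independent* elements of a spherical 4-design, $O(rn\log n)$ measurements suffice [6], and the logarithm was removed in [7]. For 3-designs, see [8].

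A basis measurement instead returns $n$ strongly correlated numbers, much like a coded diffraction pattern. For the latter, the number of patterns needed for phase retrieval was lowered from $O(\log^2n)$ [9] to $O(\log n)$ [10].

Kueng [1] asked whether $r\operatorname{polylog}(n)$ bases suffice for rank $r$. His main theorem, announced there without proof, concerns spherical $t$-designs with basis structure, $t\ge3$. It requires of the order of $t\,n^{2/t}r\log^2n$ bases (we display the factor $r$, which parameter counting forces). He conjectured that $t=3$ or $t=4$ already gives the optimal rate up to logarithms.

Among related results, a constant number of Haar-random bases handles pure states [11]. The tomography procedures of [12], [13] use a number of bases that grows polynomially in the inverse accuracy. Cho and Kim [14] made this growth logarithmic by spending fresh bases on each refinement stage. Here we obtain exact recovery with no logarithmic factor multiplying $r$, and with the Gaussian constant.

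## II. LOW RANK MATRIX RECOVERY FROM ORTHONORMAL BASIS MEASUREMENTS

We draw bases $b^{(1)},\dots,b^{(L)}$ independently from a finite, possibly weighted, ensemble $\Lambda$ and record

$$y_{i,l}=\langle b_i^{(l)},Xb_i^{(l)}\rangle,\qquad 1\le i\le n,\quad1\le l\le L.\tag{2}$$

**Definition 1** (designs of bases). The ensemble $\Lambda$ is a *spherical $t$-design with basis structure* if $\mathbb E\frac1n\sum_i(b_ib_i^*)^{\otimes t}$ takes the same value as for a Haar-random basis. It is *generated by a unitary $t$-design* if $b_i=Ue_i$ for a fixed orthonormal basis $(e_i)$ and a random unitary $U$ for which $\mathbb E\,U^{\otimes t}\otimes\bar U^{\otimes t}$ takes its Haar value.

The second property implies the first. Our main result is the following.

**Theorem 2** (Recovery at the Gaussian rate). *For every $\varepsilon\in(0,1)$ there is a constant $\kappa$ with the following property. Let $1\le r\le n/\kappa$, fix $X\in H^n$ of rank at most $r$, and let $\Lambda$ be generated by a unitary 4-design. If*

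$$L\ge(6+\varepsilon)\,r+\log^\kappa n,$$

*then (1) recovers $X$ from the data (2) with probability at least $1-\varepsilon$.*

No incoherence or randomness is required of $X$. The next statement gives up the constant and covers every rank.

**Theorem 3** (Recovery at all ranks). *Let $n\ge2$, $1\le r\le n$ and $\omega\ge1$, and fix $X\in H^n$ of rank at most $r$. For an absolute constant $C$, program (1) recovers $X$ from (2) with probability at least $1-e^{-\omega}$ in each of the following cases:*

*(a) $\Lambda$ is generated by a unitary 4-design and $L\ge C\omega\,(r+r^{3/4}\log n)$;*

*(b) $\Lambda$ is a spherical 3-design with basis structure and $L\ge C\omega\,r\log n$.*

Rank-$r$ matrices have $2nr-r^2$ real parameters, so generic ones need at least $r$ bases. Hence (a) has optimal order for all $r\ge\log^4n$. Part (b) is a by-product of the proof. It confirms the conjecture of [1] under the hypothesis used there.

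Theorem 2 and part (a) use a stronger hypothesis than [1], and some strengthening is unavoidable. Stabilizer bases are generated by the Clifford group, a unitary 3-design [16], and they need a logarithmic factor. The argument is in the spirit of the lower bounds in [2], [15].

**Proposition 4** (Order three does not suffice). *Let $r<n$ be powers of two. There is a rank-$r$ projector that (1) recovers from $L$ uniformly random stabilizer bases with probability at most $L/(r\log_2(n/r))$.*

*Proof.* For $u\in\mathbb F_2^{\log_2(n/r)}$ put $X_u=e_ue_u^*\otimes I_r$. The difference $X_u-X_0$ is a combination of the diagonal Pauli matrices $Z^a\otimes I_r$ with $a\cdot u=1$. A random stabilizer basis diagonalizes a given nontrivial Pauli matrix with probability $1/(n+1)$, and otherwise that matrix has zero diagonal in the basis. So the expected number of $a\ne0$ seen by $L$ bases is at most $L/r$. If fewer than $\log_2(n/r)$ are seen, some $u\neq0$ is orthogonal to all of them. Then $X_u$ and $X_0$ have the same data and the same nuclear norm. Apply Markov's inequality. ∎

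As in [1], our guarantees concern a fixed matrix and noiseless data. We do not prove that (1) fails below $6r$ bases.

The proofs build on Gross's golfing scheme [2], with truncation as in [5], [9] and decreasing batch sizes as in [10]. Ordinary golfing spends of the order of $r$ fresh bases per round and needs $\log n$ rounds. We average each round over all choices of the bases that are declared fresh. For a unitary 4-design the resulting errors are almost orthogonal, so the round contracts the residual as if *all* bases had been fresh. This averaging is akin to cross-fitting in statistics [17], and to the non-backtracking expansions used for message passing [18].

To obtain the constant, we compare the first rounds with a Gaussian model. The comparison is a multilinear version of Tropp's replacement argument [19] (see also [20]), based on a theorem of Heinävaara [21].

## III. APPLICATION: QUANTUM STATE TOMOGRAPHY

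Evolving a state $\rho$ by a unitary and then performing a fixed non-degenerate projective measurement gives outcome probabilities of the form (2). Since all density operators have nuclear norm one, Theorem 2 has the following consequence.

**Corollary 5** (Tomography from random evolutions). *Let $\varepsilon,\kappa$ be as in Theorem 2, and fix a density operator $\rho$ of rank $r\le n/\kappa$. Draw $L\ge(6+\varepsilon)r+\log^\kappa n$ evolutions independently from a unitary 4-design. With probability at least $1-\varepsilon$, no other density operator has the same exact outcome probabilities as $\rho$.*

For comparison, [1] uses designs of order $2\log n$ and $O(r\log^3n)$ settings.

Exactness of the design is not essential, by an argument familiar from almost $k$-wise independence [22]. Suppose that under a law $\mu$ the mean of $U^{\otimes4}\otimes\bar U^{\otimes4}$ is within $\delta$ of its Haar value in operator norm. Let $f$ be the part of the Fourier series of $\mu$ that belongs to the nontrivial irreducible constituents of this representation. Then $|f|\le n^{16}\delta$, and the normalized sum of $\mu$ and $(n^{16}\delta-f)\,dU$ is an exact design. Carathéodory's theorem makes the second summand finitely supported. So our failure probabilities grow by at most $Ln^{16}\delta$.

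Passing to the empirical law of a very large sample removes the finiteness assumption on $\mu$. Haar-random bases are therefore covered, and so are random circuits with $\operatorname{polylog}(n)$ gates [23].

## IV. PROOFS

### A. Notation and tools

We write $\langle A,B\rangle=\operatorname{tr}(AB)$, $\|\cdot\|_2$ for the Frobenius norm and $\|\cdot\|$ for the operator norm. For a random matrix and even $p$, set $[A]_p=(\mathbb E\operatorname{tr}A^p)^{1/p}$. The letter $C$ denotes absolute constants. We write $t=4$ if $\Lambda$ is generated by a unitary 4-design, and $t=3$ in case (b) of Theorem 3.

Let $P$ be a rank-$r$ projector whose range contains that of $X$, and let $Q=I-P$. Choose $\Sigma\in H^n$ with $\Sigma^2=P$ and $\langle\Sigma,X\rangle=\|X\|_*$. Put $A_\perp=QAQ$ and $A_T=A-A_\perp$. These are the orthogonal projections onto subspaces $T^\perp$ and $T$, and

$$\dim T\le2nr,\qquad\|A_T\|_2^2\le2\operatorname{tr}(PA^2)\le2r\|A\|^2.\tag{3}$$

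We use four standard facts.

**(F1)** (Noncommutative Khintchine inequality [24].) A centered Gaussian $G\in H^n$ obeys $[G]_p\le\sqrt p\,n^{1/p}\|\mathbb EG^2\|^{1/2}$. Moreover, $[\sum_u\gamma_uA_u]_p^2\le p\sum_u[A_u]_p^2$ if the $\gamma_u$ are independent standard Gaussians, independent of the $A_u$.

**(F2)** Let $G_0$ be the GUE matrix with $\mathbb E\langle H,G_0\rangle^2=\|H\|_2^2/n$. Suppose a centered Gaussian $G$ obeys $\mathbb E\langle H,G\rangle^2\le\sigma^2\|H\|_2^2/n$ for all $H$. Adding an independent centered Gaussian turns $G$ into $\sigma G_0$. By Jensen's inequality and the usual GUE bound, $[A+G]_p\le[A+\sigma G_0]_p$ for fixed $A$, and $(\mathbb E\|G\|^p)^{1/p}\le\sigma(2+C\sqrt{p/n})$.

**(F3)** Let $x_1,x_2,\dots$ be independent. If $F_J$ depends only on $(x_j)_{j\in J}$ and is centered in each of these variables, then $[\sum_JF_J]_p^2\le\sum_J(p-1)^{|J|}[F_J]_p^2$. This follows by induction on the number of variables, using Minkowski's inequality and the bound $[A+B]_p^2\le[A]_p^2+(p-1)[B]_p^2$ for $\mathbb E(B|A)=0$ [25].

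**(F4)** A locally Lipschitz function $f$ of a standard Gaussian vector obeys $\|f-\mathbb Ef\|_{L^p}\le C\sqrt p\,\|\nabla f\|_{L^p}$ [26].

**Lemma 6** (Gaussian comparison). *Let $\xi_1,\dots,\xi_N$ be independent, centered, bounded random vectors, and let $g_1,\dots,g_N$ be independent centered Gaussians with the same covariances. Let $M$ be an $H^n$-valued function that is affine in each argument. For $0<\eta\le1$, $g'=(1+\eta)g$ and even $p$,*

$$[M(\xi)]_p\le[M(g')]_p+\frac{3p}{\eta}N^{1/p}\max_l[B_l]_p,$$

*where $B_l=M(\xi_{\le l},g'_{>l})-M(\xi_{<l},0,g'_{>l})$.*

*Proof.* For real $a,b$ we have

$$(a+b)^p\le a^p+pa^{p-1}b+(1+\eta)^2\tbinom p2a^{p-2}b^2+(3p/\eta)^pb^p.$$

If $|b|\le\eta|a|/p$, this follows from Taylor's theorem and $e^\eta\le(1+\eta)^2$. Otherwise $(a+b)^p+p|a^{p-1}b|$ is at most the last term.

By [21, Theorem 1.4], for any $A,B\in H^n$ there is a positive measure $\mu$ on $\mathbb R^2$ with $\operatorname{tr}(xA+yB)^p=\int(xa+yb)^p\,d\mu(a,b)$ for all real $x,y$. Let $\Phi_A(B)$ be the coefficient of $y^2$ in $\operatorname{tr}(A+yB)^p$. It is a quadratic form in $B$. Integrating scalar inequalities against $\mu$ gives

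$$\operatorname{tr}(A+B)^p\le\operatorname{tr}A^p+p\operatorname{tr}(A^{p-1}B)+(1+\eta)^2\Phi_A(B)+(3p/\eta)^p\operatorname{tr}B^p,$$

$$\tfrac12\operatorname{tr}(A+B)^p+\tfrac12\operatorname{tr}(A-B)^p\ge\operatorname{tr}A^p+\Phi_A(B).$$

Condition on all arguments but the $l$-th, and write $M=A+B(\cdot)$ with $B$ linear. Apply the first inequality to $B(\xi_l)$ and the second to the symmetric matrix $B(g'_l)$. This shows that replacing $g_l'$ by $\xi_l$ increases $\mathbb E\operatorname{tr}M^p$ by at most $(3p/\eta)^p[B_l]_p^p$. Sum over $l$. ∎

### B. Moments of one basis measurement

For a basis $b$, a matrix $V\in H^n$ and a threshold $s$, define

$$z_i=(n+1)\langle b_i,Vb_i\rangle-\operatorname{tr}V,\qquad\mathcal WV=\sum_iz_ib_ib_i^*,\qquad\mathcal R^sV=\sum_{|z_i|>s}z_ib_ib_i^*.$$

The 2-design property gives $\mathbb E\mathcal W=\mathrm{Id}$, and we put $\Delta=\mathcal W-\mathrm{Id}$. It also gives

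$$\mathbb E\sum_i\langle b_i,Hb_i\rangle^2=\frac{\|H\|_2^2+(\operatorname{tr}H)^2}{n+1}.\tag{4}$$

A subscript $l$ on these operators refers to the $l$-th basis. Note that $\|\mathcal WV-\mathcal R^sV\|\le s$.

**Lemma 7.** *We have $\|\mathbb E(\mathcal WV)^2\|\le C\|V\|_2^2$ and*

$$\|\mathbb E\mathcal R^sV\|\le Cs^{2-t}\|V\|_2^{t-1},\qquad\|\mathbb E(\mathcal R^sV)^2\|\le Cs^{3-t}\|V\|_2^{t-1}.$$

*If $t=4$, then also $\mathbb E\|(\Delta V)_T\|_2^{8/3}\le(Cr\|V\|_2^2)^{4/3}$.*

*Proof.* Let $\|V\|_2=1$, let $i$ be uniformly random, and put $z=z_i$ and $w=n|\langle b_i,x\rangle|^2$ for a unit vector $x$. For a Haar-random basis $\mathbb Ew^4\le24$. Also $\mathbb Ez^4\le C$, because for traceless $V$

$$\mathbb E\langle b_i,Vb_i\rangle^4=\frac{3(\operatorname{tr}V^2)^2+6\operatorname{tr}V^4}{n(n+1)(n+2)(n+3)}.$$

By Hölder's inequality $\mathbb Ez^2w\le C$. This is a moment of degree three, so the bound holds for our designs too. If $t=4$, both fourth moment bounds hold for $\Lambda$, whence $\mathbb E|z|^3w\le C$. Thus $\mathbb E\sum_i|z_i|^jb_ib_i^*\preceq CI$ for $j=2$ and $j=t-1$, which gives the first three claims.

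For the last, (3) gives $\|(\mathcal WV)_T\|_2^2\le\frac{2r}n\sum_iz_i^2w_i$ with $w_i=n\|Pb_i\|^2/r$. Now use Jensen's inequality and $\mathbb E|z_i|^{8/3}w_i^{4/3}\le(\mathbb Ez_i^4)^{2/3}(\mathbb Ew_i^4)^{1/3}\le C$. ∎

We pair operators on $H^n$ with hermitian matrices on $\mathbb C^n\otimes\mathbb C^n$ through $\langle H\otimes V,\Delta\rangle=\langle H,\Delta V\rangle$. Let $S$ be the projector onto symmetric tensors. The next lemma is where correlations within a basis enter.

**Lemma 8.** *If $t=4$, then $\mathbb E\langle M,\Delta\rangle^2\le\frac4n\|SMS\|_2^2$ for every $M$.*

*Proof.* The left side has degree four in $U$ and in $\bar U$, so we may take $U$ Haar-random. It equals the variance of $(n+1)\sum_i\langle b_i^{\otimes2},Mb_i^{\otimes2}\rangle$.

Decompose $SMS=S(A\otimes I)S+M'$ orthogonally, where $M'=SM'S$ has vanishing partial traces. The first summand contributes a constant. The function $f(b)=\langle b^{\otimes2},M'b^{\otimes2}\rangle$ has mean zero. In the expansion of $\mathbb Ef^2$ over permutations of four tensor factors, only the four permutations that exchange the two pairs survive. Hence

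$$\mathbb Ef^2=\frac{4\|M'\|_2^2}{n(n+1)(n+2)(n+3)}.$$

Moreover,

$$\mathbb E(f(b_2)\,|\,b_1)=\frac{2\operatorname{tr}\big(M'(I-b_1b_1^*)^{\otimes2}\big)}{n(n-1)}=\frac{2f(b_1)}{n(n-1)}.$$

The variance is therefore $(n+1)^2(n+2)\,\mathbb Ef^2\le\frac4n\|M'\|_2^2$. ∎

Let $\Gamma$ be the centered Gaussian operator on $H^n$ with $\mathbb E\langle M,\Gamma\rangle^2=\frac4n\|SMS\|_2^2$. It is symmetric, and expanding $S$ gives

$$n\,\mathbb E\langle H,\Gamma V\rangle\langle H',\Gamma V'\rangle=\langle H,H'\rangle\langle V,V'\rangle+\langle H,V'\rangle\langle V,H'\rangle+2\operatorname{Re}\operatorname{tr}(HH'VV').\tag{5}$$

**Lemma 9** (Almost orthogonality). *Let $t=4$, and let $\Pi$ be the orthogonal projection onto a subspace of $T$. For $1\le l\le N$, let $V_l\in H^n$ be any function of the bases other than the $l$-th. Then*

$$\Big[\frac1N\sum_{l=1}^N\Pi\Delta_lV_l\Big]_2^2\le\Big(\frac{2r+3}N+\frac4n\Big)\max_l[V_l]_2^2.$$

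*The same holds with independent copies of $\Gamma$ in place of the bases and the $\Delta_l$.*

*Proof.* Let $(H_\alpha)$ be an orthonormal basis of the range of $\Pi$. Summing over a full orthonormal basis of $H^n$ shows $\sum_\alpha H_\alpha^2\preceq nI$. So Lemma 8 and (5) give $[\Pi\Delta_lV_l]_2^2\le(2r+3)[V_l]_2^2$.

For the cross term with indices 1 and 2, condition on all other bases. Then $V_1$ depends only on the second basis and $V_2$ only on the first. In orthonormal coordinates,

$$\mathbb E\langle\Pi\Delta_1V_1,\Pi\Delta_2V_2\rangle=\sum_{\alpha,\beta,\gamma}\mathbb E\big(\Delta_1^{\alpha\beta}V_2^\gamma\big)\,\mathbb E\big(\Delta_2^{\alpha\gamma}V_1^\beta\big).$$

By Lemma 8 and duality, $\sum_{\alpha,\beta}(\mathbb E\Delta^{\alpha\beta}\zeta)^2\le\frac4n\mathbb E\zeta^2$ for every scalar random variable $\zeta$. Cauchy–Schwarz bounds the cross term by $\frac4n[V_1]_2[V_2]_2$, first conditionally and then unconditionally. Only independence and the covariance bound were used, so the proof also covers $\Gamma$. ∎

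### C. Golfing with reused samples

Fix $Z\in T$. A *trial certificate for $Z$ on $N$ bases* is a pair $(Y,V)$ of $H^n$-valued functions of the first $N$ bases such that $Y$ lies in the span of the measured projectors and

$$O:=Y+V-Z\in T^\perp.$$

We call $V$ the residual. The pair $(0,Z)$ is always a trial certificate.

**Proposition 10.** *There are absolute constants $C_1,n_0$ with the following property. Let $n\ge n_0$, $N\ge5r+8$ and $C_1r^{(t-1)/(2t-4)}\log n\le k\le n^2$, and put*

$$\beta=k^{-1/2}+(\log n/k)^{(t-2)/(t-1)}.$$

*For every trial certificate $(Y,V)$ on $N$ bases there is one, $(Y',V')$, on $N+4k$ bases with $[V']_2\le n^{-10}[V]_2$ and, for all $\theta\ge0$,*

$$\mathbb E(\|O'\|-\theta)_+\le\mathbb E(\|O\|-\theta)_++C\beta\,[V]_2.$$

*Proof.* Put $\tau=(k/\log n)^{1/(t-1)}$, so that $r\tau^{4-2t}\le1/C_1$. For a set $J$ of $j\le3k$ bases and a fixed matrix $V$, define

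$$\widehat Y_J(V)=\frac1j\sum_{l\in J}(\mathcal W_lV-\mathcal R_lV),\qquad\mathcal R_lV:=\mathcal R_l^{\tau\|V\|_2}V.$$

We first claim that

$$\mathbb E\|\widehat Y_J(V)-V\|\le C\big(j^{-1/2}+\tau\log n/j+\tau^{2-t}\big)\|V\|_2.\tag{6}$$

Let $\|V\|_2=1$. By Lemma 7 the bias is at most $C\tau^{2-t}$. Apply Lemma 6 to the centered sum, with $\eta=1$ and $p$ the least even integer above $\log n$. The centered summands have norm at most $2\tau$, so the error term is at most $C\tau\log n/j$.

The Gaussian term is $2j^{-1/2}(G'-G'')$, where $G'$ and $G''$ have the covariances of $\Delta V$ and $\mathcal RV$. By (F1) and Lemma 7, $[G'']_p\le C(\tau^{3-t}\log n)^{1/2}$. The same bound holds for $G'$ if $t=3$. If $t=4$, Lemma 8 and (F2) give $[G']_p\le C$. Since $(\tau^{3-t}\log n/j)^{1/2}$ is the geometric mean of the last two terms in (6), the claim follows.

We now perform $m_*=\lceil40\log n\rceil$ rounds. Round $m$ adds $j=\lceil k/m^2+k/m_*\rceil$ bases, so at most $4k$ are added in total.

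Suppose the current certificate $(Y,V)$ uses $N'$ bases. For each $j$-element subset $J$ of the first $N'+j$ indices, let $(Y_J,V_J)$ be this certificate evaluated on the remaining $N'$ bases, in increasing order. Averaging over all $J$, set

$$Y^+=\operatorname*{avg}_J\big(Y_J+\widehat Y_J(V_J)\big),\qquad V^+=\operatorname*{avg}_J\big(V_J-\widehat Y_J(V_J)\big)_T.$$

This is a trial certificate, with $O^+=\operatorname{avg}_J\big(O_J+(\widehat Y_J(V_J)-V_J)_\perp\big)$. The matrix $V_J$ is independent of the bases in $J$. So convexity, (6) and $j\ge k/m^2$ give

$$\mathbb E(\|O^+\|-\theta)_+\le\mathbb E(\|O\|-\theta)_++Cm^2\beta\,[V]_2.\tag{7}$$

The new residual is

$$V^+=\operatorname*{avg}_J\frac1j\sum_{l\in J}(\mathcal R_lV_J)_T-\operatorname*{avg}_J\frac1j\sum_{l\in J}(\Delta_lV_J)_T.$$

We have $1/j\le m_*/k\le C\tau^{1-t}$. Splitting into mean and variance and using (3) and Lemma 7, the first term has $[\cdot]_2^2$ at most

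$$Cr\big(\tau^{4-2t}+\tau^{3-t}/j\big)[V]_2^2\le(C/C_1)[V]_2^2.$$

If $t=3$, the second term has $[\cdot]_2^2\le(Cr/j)[V]_2^2\le(C/C_1)[V]_2^2$.

If $t=4$, rewrite the average in the second term as

$$\frac1{N'+j}\sum_l(\Delta_l\bar V_l)_T,\qquad\bar V_l=\operatorname*{avg}_{J\ni l}V_J.$$

The matrix $\bar V_l$ does not depend on the $l$-th basis, and $[\bar V_l]_2\le[V]_2$. Lemma 9 bounds this term by $(2/5+4/n)^{1/2}[V]_2\le\frac23[V]_2$.

In both cases $[V^+]_2\le\frac34[V]_2$ when $C_1$ is large. This gives the bound on $V'$, and summing (7) over the rounds gives the bound on $O'$. ∎

**Lemma 11.** *In the setting of Proposition 10, let $Z=\Sigma$, $[V]_2\le n$ and $0\le\theta\le1-1/n$. With $L\ge N+4k$ bases, (1) fails to recover $X$ with probability at most*

$$\frac2{1-\theta}\Big(\mathbb E(\|O\|-\theta)_++C\beta\,[V]_2\Big)+\frac Cn.$$

*Proof.* Let $H$ be any matrix whose data (2) vanish. Then $\langle Y,H\rangle=0$ for every trial certificate, so

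$$|\langle Z,H\rangle|\le\|V\|_2\|H\|_2+\|O\|\,\|H_\perp\|_*.\tag{8}$$

Apply Proposition 10 to $(0,Z_\alpha)$ for each element $Z_\alpha$ of an orthonormal basis of $T$. By Markov's inequality, the resulting certificates obey $\sum_\alpha\|V'_\alpha\|_2\le\frac12$ and $\sum_\alpha\|O'_\alpha\|\le n^3$, except with probability $C/n$. Summing (8) over $\alpha$ yields $\|H_T\|_2\le\frac12\|H\|_2+n^3\|H_\perp\|_*$. Hence $\|H\|_2\le4n^3\|H_\perp\|_*$.

Next apply Proposition 10 to the given certificate. Up to the stated total failure probability, $\|V'\|_2\le n^{-5}$ and $\|O'\|\le(1+\theta)/2$. For $H\ne0$ we then have $H_\perp\ne0$, and (8) gives

$$|\langle\Sigma,H\rangle|\le\big(4n^{-2}+(1+\theta)/2\big)\|H_\perp\|_*<\|H_\perp\|_*.$$

Pairing $X+H$ with $\Sigma+\operatorname{sgn}(H_\perp)$ shows

$$\|X+H\|_*\ge\|X\|_*+\langle\Sigma,H\rangle+\|H_\perp\|_*>\|X\|_*.\qquad∎$$

*Proof of Theorem 3.* Use Lemma 11 with the certificate $(0,\Sigma)$ and

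$$\theta=0,\qquad N=5r+8,\qquad k=\big\lceil C_2\big(r+r^{(t-1)/(2t-4)}\log n\big)\big\rceil.$$

Then $\beta[\Sigma]_2\le2C_2^{-1/2}$. For a large absolute constant $C_2$ and all $n$ above an absolute constant, the failure probability is at most $1/e$.

The finitely many remaining dimensions are handled by (4). A new basis detects any given nonzero matrix with probability at least $1/(n+1)$. So on average at most $n^2(n+1)$ bases make the measurement map injective, and Markov's inequality applies.

Additional bases never destroy recovery, so $\lceil\omega\rceil$ independent batches fail with probability at most $e^{-\omega}$. ∎

### D. Proof of Theorem 2

It suffices to show, for large $\kappa$, that $(6+\varepsilon)r$ bases are enough when $\log^\kappa n\le r\le n/\kappa$. The general case follows by raising $r$ to $\lceil\log^\kappa n\rceil$ if necessary and then enlarging $\kappa$.

We fix an integer $d=d(\varepsilon)$, to be chosen in Step 5, and then an integer $K\ge2d$ with $K/(K-d)\le1+\varepsilon/8$. Constants $c$ may depend on $\varepsilon,d,K$. Terms $o(1)$ tend to zero as $\kappa\to\infty$, uniformly in $n,r,X$ and $\Lambda$.

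Take $N=KN_0$ bases, split into $K$ blocks of size $N_0=\lceil(6+\varepsilon/2)r/K\rceil$. Put

$$q=\frac{2r+3}{(K-d)N_0}+\frac4n.$$

Then $q\le\frac12$ for large $\kappa$, and

$$N(1-q)\ge(4+\varepsilon/4-o(1))\,r.\tag{9}$$

Let $\Pi A=PAQ+QAP$, so that $A_T=\Pi A+PAP$.

**Step 1: A trial certificate.** Call a tuple of indices *admissible* if its entries lie in different blocks. For functions $f_m$ of the bases indexed by $(l_0,\dots,l_m)$, put

$$\mathsf U[f]=\sum_{m=0}^{d-1}(-1)^m\operatorname*{avg}_{(l_0,\dots,l_m)\text{ admissible}}f_m.$$

There are at least $(N/2)^{m+1}$ admissible tuples of length $m+1$. If every $f_m$ is centered in each of its arguments, (F3) therefore gives

$$[\mathsf U[f]]_p\le c\,p^{d/2}\max_mN^{-(m+1)/2}[f_m]_p.\tag{10}$$

If $f_m$ does not depend on basis $l_0$ and is centered in the others, the same holds with $N^{-m/2}$.

Write $\mathbb E_j$ for the expectation over basis $l_j$, and let $\mathcal C=\prod_{j=1}^m(1-\mathbb E_j)$. Define

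$$v_m=\Pi\Delta_{l_1}\cdots\Pi\Delta_{l_m}\Sigma,\qquad\nu_m=r^{(m+1)/2},\qquad s_m=r^{1/4}\nu_m,\qquad\rho_m=\mathcal R^{s_m}_{l_0}v_m.$$

Iterating Lemma 7 gives $\mathbb E\|v_m\|_2^{8/3}\le c\nu_m^{8/3}$. The same lemma gives

$$\|\mathbb E_0\rho_m^2\|\le C\min\big(\|v_m\|_2^2,\|v_m\|_2^3/s_m\big)\le C\|v_m\|_2^{8/3}s_m^{-2/3}.$$

Consequently

$$\mathbb E\|\mathbb E_0\rho_m^2\|\le c\,\nu_m^2\,r^{-1/6}.\tag{11}$$

Since $v_m$ is centered in each of its arguments,

$$h_m:=\mathcal C(\mathcal W_{l_0}v_m-\rho_m)=\mathcal W_{l_0}v_m-\mathcal C\rho_m.$$

This matrix lies in the span of the projectors of basis $l_0$, and $\|h_m\|\le2^ms_m$. Put

$$\rho_m^\circ=(1-\mathbb E_0)\mathcal C\rho_m,\qquad h_m^\circ=(1-\mathbb E_0)h_m=\Delta_{l_0}v_m-\rho_m^\circ.$$

Then $h_m=v_m-\mathcal C\mathbb E_0\rho_m+h_m^\circ$.

Let $Z_m$ be $(-1)^m$ times the average of $v_m$ over admissible $(l_1,\dots,l_m)$, so that $Z_0=\Sigma$. The matrix $\Xi=\mathsf U[\Delta_{l_0}v]$ obeys $\Pi\Xi=-(Z_1+\dots+Z_d)$. Write $\mathsf U[\mathcal C\mathbb E_0\rho]=R+\lambda I$ with $R$ traceless, and set

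$$Y=\mathsf U[h]+\lambda I,\qquad V=Z_d-P\Xi P+\mathsf U[\rho^\circ]_T+R.$$

The identity lies in the span of the projectors of any basis, and the sums of the $Z_m$ telescope. So $(Y,V)$ is a trial certificate for $\Sigma$ with $O=\mathsf U[h^\circ]_\perp$.

**Step 2: The residual.** For a set $F$ of blocks, define $Z_m^F$ like $Z_m$, using only tuples that avoid $F$. Let $a(l)$ be the block of $l$. Then $Z_m^F$ is the average of $-\Pi\Delta_lZ_{m-1}^{F\cup\{a(l)\}}$ over the indices $l$ outside $F$. Lemma 9 and induction give

$$[Z_m^F]_2^2\le rq^m\qquad\text{whenever }|F|+m\le d.\tag{12}$$

In particular $[Z_d]_2\le2^{-d/2}\sqrt r$. The other three terms of $V$ are bounded by (10) with $p=2$:

- Lemma 8 gives $[P(\Delta_{l_0}v_m)P]_2^2\le(4r^2/n)[v_m]_2^2$. So $[P\Xi P]_2\le cr/\sqrt n$.
- By (3) and (11), $[(\rho_m^\circ)_T]_2^2\le cr\nu_m^2r^{-1/6}$. So $[\mathsf U[\rho^\circ]_T]_2\le c\,r^{1/2-1/12}$.
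- For traceless $H$ with $\|H\|_2=1$, Cauchy–Schwarz and (4) give $\langle H,\mathbb E_0\rho_m\rangle^2\le\mathbb E_0\operatorname{tr}\rho_m^2/(n+1)\le\|\mathbb E_0\rho_m^2\|$. So $[R]_2\le c\,r^{1/2-1/12}$ by (11).

Altogether,

$$[V]_2\le\big(2^{-d/2}+o(1)\big)\sqrt r.\tag{13}$$

**Step 3: Passing to a Gaussian model.** Let $p$ be the least even integer above $\log^2n$, and let $\eta=1/\log n$. Then $(nN)^{1/p}=1+o(1)$.

Let $\pi_u$ be the weight of $u\in\Lambda$, and put $\xi_l(u)=\mathbf 1\{b^{(l)}=u\}-\pi_u$. A function $f_m$ that is centered in each argument equals

$$\sum_{u_0,\dots,u_m}f_m(u_0,\dots,u_m)\prod_j\xi_{l_j}(u_j).$$

Thus $O$ is affine in each $\xi_l$, and Lemma 6 applies. With independent standard Gaussians $\gamma_l(u)$, we may take

$$g_l(u)=\sqrt{\pi_u}\,\gamma_l(u)-\pi_u\sum_{u'}\sqrt{\pi_{u'}}\,\gamma_l(u').$$

The two expressions $g_l(u)$ and $\sqrt{\pi_u}\gamma_l(u)$ are interchangeable in sums against centered functions. In sums against arbitrary functions, replacing the first by the second adds an independent centered term, and so can only increase $[\cdot]_p$.

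Consider one term $h_m^\circ$ in which some of the $\xi$ have been replaced by $g'$. Repeated use of (F1) bounds its $[\cdot]_p$ by $cp^{d/2}s_m$. The matrix $B_l$ of Lemma 6 consists of the terms that contain the index $l$, and there are at most $dN^m$ of these for each $m$. By (F3),

$$[B_l]_p\le c\,p^d\max_mN^{-m/2-1}s_m\le c\,p^dr^{-1/4}.$$

The error term in Lemma 6 is therefore $o(1)$.

Next consider the Gaussian version of $\rho_m^\circ$. Since $\sum_ug_l(u)=0$, it coincides with the Gaussian version of $\rho_m$. Replace $g_l(u)$ by $\sqrt{\pi_u}\gamma_l(u)$. Apply the second part of (F1) to the indices $l_1,\dots,l_m$ and the first part to $l_0$. This bounds its $[\cdot]_p^2$ by $cp^d\,\mathbb E\|\mathbb E_0\rho_m^2\|$. By (11) and the argument for (10), the Gaussian version of $\mathsf U[\rho^\circ]$ has $[\cdot]_p\le cp^dr^{-1/12}=o(1)$.

What remains is $\Xi_\perp$, with each $\Delta_l$ replaced by $1+\eta$ times a Gaussian operator of the same covariance. By Lemma 8 and Jensen's inequality, we may enlarge these operators to independent copies $\Gamma_l$ of $(1+\eta)\Gamma$. The factor $1+\eta$ changes the variance bounds below only by $1+o(1)$. We obtain

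$$[O]_p\le[O_1+O_2]_p+o(1),\qquad O_1=\frac1N\sum_l(\Gamma_l\Sigma)_\perp,\qquad O_2=\frac1N\sum_l(\Gamma_l\Theta_{a(l)})_\perp.$$

Here $\Theta_a=\sum_{m=1}^{d-1}Z_m^{\{a\}}$ is now formed from the $\Gamma_l$, and it lies in the range of $\Pi$.

**Step 4: The Gaussian model.** The summands of $\Theta_a$ are orthogonal in $L^2$, because they are multilinear of different degrees. So the Gaussian version of (12) gives

$$\mathbb E\|\Theta_a\|_2^2\le(1+o(1))\frac{rq}{1-q}.$$

We show that $\|\Theta_a\|$ and the fluctuations of $\|\Theta_a\|_2$ are bounded in $L^p$. Let $D_a$ be the average of $\Pi\Gamma_l$ over block $a$, restricted to $T$. Then $\Theta_a$ is a combination of at most $c$ words $D_{a_1}\cdots D_{a_m}\Sigma$ in distinct letters, with coefficients of modulus at most one. The covariance of $D_a$ is at most $c/(nr)$ times the identity.

Applying (F2) in dimension $\dim T$, to the symmetric operator of which $D_a$ is a compression, shows that $\|D_a\|$ is bounded by $c$ in $L^{dp}$. Now condition on $w=D_{a_2}\cdots D_{a_m}\Sigma$, whose Frobenius norm is at most $c\sqrt r$ in $L^p$. Then (F2) applies to $D_{a_1}w$ with $\sigma=c\|w\|_2/\sqrt r$. Hence $\|\Theta_a\|$ is bounded by $c$ in $L^p$.

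As a function of the underlying standard Gaussians, $\|\Theta_a\|_2$ has gradient of length at most $c\,(nr)^{-1/2}\sqrt r\,(1+\max_{a'}\|D_{a'}\|)^d$. By (F4), it deviates from its mean by at most $c\sqrt{p/n}$ in $L^p$. Therefore the quantities

$$\sigma^2=\frac{(1+\eta)^2}N\max_a\big(\|\Theta_a\|_2^2+2\|\Theta_a\|^2\big),\qquad\sigma_0^2=\frac{rq}{N(1-q)}$$

obey $\|(\sigma-\sigma_0)_+\|_{L^p}=o(1)$.

Let $H\in T^\perp$ and $A=\Pi A$. By (5), $\langle H,\Gamma A\rangle$ is uncorrelated with $\Gamma\Sigma$, because $\Sigma H=0$ and $\langle A,\Sigma\rangle=0$. It is also uncorrelated with $\Pi\Gamma\Pi$, because a product of three block off-diagonal matrices is block off-diagonal. By Gaussianity, these parts of $\Gamma$ are independent.

The matrices $O_1$ and $\Theta_a$ depend only on the $\Gamma_l\Sigma$ and the $\Pi\Gamma_l\Pi$. Conditionally on these, $O_2$ is therefore a centered Gaussian, and (5) gives $\mathbb E\langle H,O_2\rangle^2\le\sigma^2\|H\|_2^2/n$ for all $H$. By (F2), with an independent GUE matrix $G_0$,

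$$[O_1+O_2]_p\le[O_1+\max(\sigma,\sigma_0)G_0]_p\le[O_1+\sigma_0G_0]_p+o(1).$$

Again by (5), $\mathbb E\langle H,O_1\rangle^2\le(1+\eta)^2r\|H\|_2^2/(nN)$. A last use of (F2), followed by (9), yields

$$[O]_p\le2\sqrt{\frac rN+\sigma_0^2}+o(1)=2\sqrt{\frac r{N(1-q)}}+o(1)\le1-\frac\varepsilon{40}+o(1).$$

With $\theta=1-\varepsilon/50$, it follows that

$$\mathbb E(\|O\|-\theta)_+\le\theta\,\big([O]_p/\theta\big)^p=o(1).\tag{14}$$

**Step 5: Conclusion.** Apply Lemma 11 with $k=\lfloor\varepsilon r/10\rfloor$. For large $\kappa$ its hypotheses hold, $N+4k\le(6+\varepsilon)r$, and $\beta\sqrt r\le C\varepsilon^{-1/2}+o(1)$. By (13) and (14), the failure probability is at most

$$C\varepsilon^{-3/2}\,2^{-d/2}+o(1).$$

The constant $C$ is absolute. Choose $d$ so that the first term is at most $\varepsilon/2$, and then $\kappa$ so that the second is too. ∎
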